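\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\DD{\mathbb{D}}
\def\cA{{\mathcal A}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}
\def\enc{\mathscr{E}}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{On Resolvability of the Binary Symmetric Channel with
Variable-Length Feedback Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Bastani Parizi and Telatar proved that, over a binary symmetric channel
  of capacity $C$ with the uniform reference measure, variable-length codes
  with causal noiseless feedback achieve the resolvability exponent
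  $[R-C]^+$ at rate $R$. We give a short proof of a stronger statement in
  the same setting. An explicit code turns $k$ fair bits into a channel
  output that is \emph{exactly} uniform given its length, at a rate that
  tends to $C$. The expected divergence is zero, so every exponent is
  achievable at every rate $R\ge C$. The proof consists of a counting
  recursion and an entropy computation. We also give a short proof of their
  converse: over any discrete memoryless channel with finite alphabets,
  feedback codes of finite mean length achieve no rate below the channel
  resolution.
\end{abstract}

\section{Introduction}
Let $P_{V|U}\colon\cU\to\cV$ be a discrete memoryless channel with finite
alphabets, and let $P_V$ be an output distribution induced by some input
distribution. An encoder holds $k$ fair bits. Its task is to drive the
channel so that the output looks like an i.i.d.\ sample from $P_V$, while
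spending few bits per channel use. This is the \emph{channel resolvability}
problem of Wyner \cite{wyner} and Han and Verd\'u \cite{han}.

\begin{definition}
  The \emph{resolution} of $P_{V|U}$ with respect to the reference measure
  $P_V$ is the infimum of $\limsup k/n$ over sequences of block codes
  $\{0,1\}^k\to\cU^n$ whose outputs, for a uniform input word, satisfy
  $D(P_{V^n}\|P_V^n)\to0$ as $n\to\infty$.
\end{definition}

\begin{theorem}[\cite{wyner,han,hayashi,hou}]
  The resolution is
  \begin{equation}\label{eq:resolution}
    R^\star\triangleq\min_{P_U\text{ inducing }P_V} I(U;V).
  \end{equation}
\end{theorem}

At rates above $R^\star$ the divergence can be made exponentially small in
$n$. The exact exponent of random block codes was found in \cite{exact},
and its counterpart for total variation in \cite{yagli}.

Bastani Parizi and Telatar \cite{bpt} let the encoder observe the past
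outputs and decide when to stop. They showed that rates below $R^\star$
remain out of reach \cite[Theorem~3]{bpt}. Their main result
\cite[Theorem~4]{bpt} is that, over a binary symmetric channel (BSC) of
capacity $C$ with uniform $P_V$, the exponent $[R-C]^+$ is achievable at
rate $R$. Their encoder uses a random codebook and stops when its rate
falls to a fixed multiple of the empirical capacity. The analysis needs a
martingale estimate for the mean length, a second-moment bound on the
divergence at each length, and a summation of these bounds over two ranges
of lengths.

In this paper we prove their theorem with a different code, whose
divergence is zero and so needs no estimate (see Theorem~\ref{thm:exact}
and Corollary~\ref{cor:exp}). Given the outputs so far, group the input
words by the number of channel flips they imply. In each group, half of the
words send $0$, half send $1$, and a leftover word stops. The group sizes
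then do not depend on the outputs, and this makes all output strings of the
same length equally likely.

The ingredients of this code have a long history. Sorting messages by their
number of errors goes back to Berlekamp's feedback codes \cite{berlekamp};
see \cite{antonini} for a recent use. Splitting every group evenly is the
\emph{liar machine} of Cooper and Ellis \cite{cooper}, which is implicit in
the work of Spencer and Winkler \cite{spencer}. There the leftover elements
are sent alternately to the two sides, whereas ours stop. Halving a set of
equiprobable outcomes and giving up on the remainder is the principle of
the randomness extractors of von Neumann \cite{vn} and Elias \cite{elias}.
A streaming version on Pascal's triangle is given in \cite{bcg}, and the
halve-or-stop step for a single uniform variable appears in
\cite[Section~3.3]{shao}. Chou, Bloch and Kliewer \cite{chou} recycle
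randomness for approximate resolvability without feedback. What we add is
the observation that even splitting with stopping gives an exactly uniform
BSC output at the optimal rate. We are not aware of an earlier statement of
this fact. No result from the works above is used in our proofs.

\section{Preliminaries}
\subsection{Notation}
We write $v^n=(v_1,\dotsc,v_n)$, with $v^0$ the empty string, and
$[a]^+\triangleq\max\{a,0\}$. Logarithms are to base $2$, with the usual
conventions $0\log0=0$, $0^0=1$ and $-\log0=+\infty$. The BSC with
crossover probability $p\in[0,1]$ has capacity
\begin{equation}
  c_2(p)\triangleq1+p\log p+(1-p)\log(1-p).
\end{equation}

We need one standard entropy bound. If $X$ takes values in
$\{0,1,2,\dotsc\}$ and $\E[X]\le\mu$ with $\mu>0$, then
\begin{equation}\label{eq:geom}
  H(X)\le\log(1+\mu)+\mu\log\Bigl(1+\frac1\mu\Bigr)
  \le\log\bigl(e(1+\mu)\bigr).
\end{equation}
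The first inequality holds because the divergence of the law of $X$ from
the geometric law $x\mapsto\mu^x/(1+\mu)^{x+1}$ is non-negative.

\subsection{Variable-Length Codes with Feedback}
The model is that of \cite[Definitions~4--6]{bpt}.

\begin{definition}
  A \emph{$(\ast,k)$ code} is a sequence of deterministic maps
  \begin{equation*}
    \enc_n\colon\{0,1\}^k\times\cV^{n-1}\to\cU\cup\{\mathsf S\},
    \qquad n\ge1,
  \end{equation*}
  where $\mathsf S\notin\cU$ means ``stop.'' The input word $W$ is uniform
  on $\{0,1\}^k$. At times $n=1,2,\dotsc$ the encoder evaluates
  $\enc_n(W,V^{n-1})$. If the value is $\mathsf S$, it halts. Otherwise it
  sends that value as $U_n$ and observes the output $V_n$.
\end{definition}

Let $N_k$ be the number of symbols sent. Throughout, codes are required to
satisfy $0<\E[N_k]<\infty$. The \emph{expected divergence} of a code is
\begin{equation}
  \DD_k\triangleq\sum_n\Pr\{N_k=n\}\,D(P_{V^n|N_k=n}\|P_V^n).
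\end{equation}

\begin{definition}
  A sequence of $(\ast,k)$ codes has \emph{rate at most} $R\in[0,\infty)$
  if $\limsup_{k\to\infty}k/\E[N_k]\le R$. The rate $R$ is
  \emph{achievable} if some such sequence has $\DD_k\to0$. The exponent $E$
  is \emph{achievable at rate} $R$ if some such sequence has
  \begin{equation}\label{eq:exp}
    \liminf_{k\to\infty}\frac{-\log\DD_k}{\E[N_k]}\ge E.
  \end{equation}
\end{definition}

\section{Results}
\begin{theorem}[{\cite[Theorem~3]{bpt}}]\label{thm:converse}
  Over a discrete memoryless channel with finite alphabets, every sequence
  of $(\ast,k)$ codes with $\DD_k/\E[N_k]\to0$ satisfies
  $\liminf_{k\to\infty}k/\E[N_k]\ge R^\star$. In particular, no rate below
  $R^\star$ is achievable.
\end{theorem}

\begin{theorem}\label{thm:exact}
  For each $k\ge1$ there is a binary $(\ast,k)$ code of bounded length such
  that, over the BSC with any crossover probability $p\in[0,1]$ and with
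  uniform $P_V$, we have $\DD_k=0$ and
  \begin{equation}\label{eq:rate}
    0\le k-c_2(p)\E[N_k]\le2\log\bigl(e(1+\E[N_k])\bigr).
  \end{equation}
  Consequently $k/\E[N_k]\to c_2(p)$.
\end{theorem}

\begin{corollary}\label{cor:exp}
  Over the BSC with crossover probability $p$ and with uniform $P_V$,
  $(\ast,k)$ codes achieve every exponent at rates $R\ge c_2(p)$, and the
  exponent $0$ at all rates $R\ge0$. In particular, they achieve the
  exponent $[R-c_2(p)]^+$ at every rate $R\ge0$.
\end{corollary}

\begin{remark*}
  The last assertion is \cite[Theorem~4]{bpt}. Since $R^\star=c_2(p)$ in
  this setting, Theorem~\ref{thm:converse} excludes positive exponents at
  rates below $c_2(p)$. The best exponent is thus $0$ for $R<c_2(p)$ and
  $+\infty$ for $R\ge c_2(p)$.
\end{remark*}

\section{Proofs}
The proofs of the two theorems are independent of each other. In both we
write $N=N_k$ and $\mu=\E[N_k]$.

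\subsection{Proof of Theorem~\ref{thm:converse}}
Fix a code and define the probability distribution
\begin{equation*}
  Q(u,v)\triangleq\frac1\mu\sum_{i\ge1}\Pr\{N\ge i,\,U_i=u,\,V_i=v\}.
\end{equation*}
Thus $\E\bigl[\sum_{i=1}^Ng(U_i,V_i)\bigr]=\mu\sum_{u,v}Q(u,v)g(u,v)$ for
every $g\ge0$. The event $\{N\ge i,\,U_i=u\}$ is decided before the $i$th
output is drawn, so $Q(u,v)=Q_U(u)P_{V|U}(v|u)$. A subscript $Q$ will mark
quantities computed under $Q$.

For any distribution $T$ on $\cV$, taking $g=-\log T(v)$ gives
\begin{multline}\label{eq:split}
  \sum_n\Pr\{N=n\}\,D(P_{V^n|N=n}\|T^n)\\
  =\mu D(Q_V\|T)+\Delta,
\end{multline}
where $\Delta\triangleq\mu H_Q(V)-H(V^N|N)$. This is a finite number, as
$H(V^N|N)\le\mu\log|\cV|$. The choice $T=Q_V$ shows that $\Delta\ge0$.

Each possible value $(w,v^n)$ of $(W,V^N)$ determines the inputs $u^n$ and
has probability $2^{-k}\prod_{i=1}^nP_{V|U}(v_i|u_i)$. Hence
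\begin{equation*}
  H(V^N|N)\le H(W,V^N)=k+\mu H_Q(V|U),
\end{equation*}
that is, $\Delta\ge\mu I_Q(U;V)-k$. With $T=P_V$ in \eqref{eq:split}, the
two bounds on $\Delta$ yield
\begin{equation}\label{eq:converse}
  \frac{\DD_k}{\mu}\ge D(Q_V\|P_V)+\Bigl[I_Q(U;V)-\frac k\mu\Bigr]^+.
\end{equation}

Now suppose $\DD_k/\mu\to0$. Pass to a subsequence along which $k/\mu$
tends to its lower limit and $Q_U$ converges to some $P_U$. Both terms on
the right of \eqref{eq:converse} tend to zero. By the first, $P_U$ induces
$P_V$. By the second and the continuity of mutual information,
$\liminf k/\mu$ is at least the value of $I(U;V)$ under $P_U$, which is at
least $R^\star$ by \eqref{eq:resolution}. Finally, codes that achieve a
rate $R$ have $\mu\to\infty$ and $\DD_k\to0$, so $R\ge R^\star$.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:exact}}
\paragraph*{The Code}
We define the encoding functions recursively. Let $n\ge0$ and suppose
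$\enc_1,\dotsc,\enc_n$ are given. For $v^n\in\{0,1\}^n$ and an integer $j$,
let the \emph{class} $\cA_j(v^n)$ consist of the words $w$ for which
\begin{equation*}
  \bigl(\enc_1(w),\enc_2(w,v^1),\dotsc,\enc_n(w,v^{n-1})\bigr)
\end{equation*}
contains no $\mathsf S$ and differs from $v^n$ in exactly $j$ places. For a
given $v^n$ the classes are disjoint. For $n=0$ the only non-empty class is
$\cA_0(v^0)=\{0,1\}^k$.

To define $\enc_{n+1}(\cdot,v^n)$, list each class in lexicographic order.
If the class has $a$ words, map the first $\lfloor a/2\rfloor$ to $0$ and
the next $\lfloor a/2\rfloor$ to $1$. If $a$ is odd, map the one
\emph{leftover} word to $\mathsf S$. Words in no class have stopped
earlier, and we map them to $\mathsf S$ too.

\begin{lemma}\label{lem:count}
  The size $a_{n,j}\triangleq|\cA_j(v^n)|$ does not depend on $v^n$.
  Moreover, $1\le N<(k+1)2^k$.
\end{lemma}
\begin{IEEEproof}
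  The class $\cA_j(v^{n+1})$ consists of the words of $\cA_j(v^n)$ that
  send $v_{n+1}$ and the words of $\cA_{j-1}(v^n)$ that send the other bit.
  So, by induction on $n$, its size is
  \begin{equation}\label{eq:recursion}
    a_{n+1,j}=\lfloor a_{n,j}/2\rfloor+\lfloor a_{n,j-1}/2\rfloor
  \end{equation}
  for every $v^{n+1}$.

  Since $a_{0,0}=2^k$ is even, $N\ge1$. The total $\sum_ja_{n,j}$ starts at
  $2^k$ and, at each step, falls by the number of its odd terms. If it is
  positive at time $n$, take the least $j$ with $a_{n,j}>0$. By
  \eqref{eq:recursion}, $a_{n+t,j}=\lfloor a_{n,j}/2^t\rfloor$, which
  equals $1$ for some $0\le t\le k$. So the total falls at least once in
  every $k+1$ steps until it is zero, and all classes are empty at time
  $(k+1)2^k$.
\end{IEEEproof}

Let $J$ be the number of flips among the $N$ channel uses. The event
$\{N=n,\,J=j,\,V^n=v^n\}$ occurs exactly when $W$ is the leftover word of
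$\cA_j(v^n)$ and the channel turns the $n$ bits sent for this word into
$v^n$. Therefore
\begin{multline}\label{eq:law}
  \Pr\{N=n,\,J=j,\,V^n=v^n\}\\
  =\begin{cases}
    2^{-k}p^j(1-p)^{n-j}&\text{if $a_{n,j}$ is odd,}\\
    0&\text{otherwise.}
  \end{cases}
\end{multline}
The right-hand side does not depend on $v^n$. Summing over $j$ shows that
$V^n$ is uniform given $N=n$, so $\DD_k=0$.

Summing \eqref{eq:law} over $v^n$ instead shows that every possible value
$(n,j)$ of $(N,J)$ has probability $2^{n-k}p^j(1-p)^{n-j}$. The event
$\{N\ge i\}$ is decided before the $i$th channel use, so
$\E[J]=\sum_{i\ge1}p\Pr\{N\ge i\}=p\mu$ (Wald's identity). Hence
\begin{align}
  H(N,J)&=\E\bigl[k-N-J\log p-(N-J)\log(1-p)\bigr]\nonumber\\
  &=k-c_2(p)\mu.\label{eq:identity}
\end{align}
Both $N$ and $J$ have mean at most $\mu$, so \eqref{eq:geom} gives
\begin{equation*}
  0\le H(N,J)\le H(N)+H(J)\le2\log\bigl(e(1+\mu)\bigr).
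\end{equation*}
With \eqref{eq:identity}, this proves \eqref{eq:rate}. The upper bound in
\eqref{eq:rate} forces $\mu\to\infty$ as $k\to\infty$, and dividing
\eqref{eq:rate} by $\mu$ gives $k/\mu\to c_2(p)$. \hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:exp}}
If $R\ge c_2(p)$, the codes of Theorem~\ref{thm:exact} have rate at most
$R$ and $\DD_k=0$, so \eqref{eq:exp} holds for every $E$. For the exponent
$0$, send $k^2$ zeros and stop. Then $k/\E[N_k]\to0$ and $\DD_k\le k^2$, so
\eqref{eq:exp} holds with $E=0$. \hfill\IEEEQED

\section{Conclusion and Discussion}
Over a BSC with the uniform reference measure, variable-length feedback
codes attain zero divergence at a rate that tends to the resolution. The
straight-line exponent of \cite{bpt} follows at once.

The case $k=2$ shows where the extra randomness comes from. The rows of
\eqref{eq:recursion} are $(4)$, $(2,2)$, $(1,2,1)$ and $(0,1,1,0)$. The
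encoder sends its two bits and, if exactly one was flipped, sends the first
bit again. Given the two outputs and a single flip, the flip is equally
likely to be in either position, so the repeated bit is fair. This is von
Neumann's trick \cite{vn} applied to the channel noise.

For $0<p<\frac12$, zero divergence at rate $c_2(p)$ needs both feedback and
variable length. Without feedback, $N$ and $U^N$ are functions of $W$. The
transition matrix of $n$ channel uses is invertible, so $\DD_k=0$ forces
$U^n$ to be uniform given $N=n$. This requires $n\le k$, and the rate is at
least $1$. With feedback but a fixed length $n$, the string that a given
word produces when no flip occurs has probability at least $2^{-k}(1-p)^n$.
So $\DD_k=0$ forces $k/n\ge1+\log(1-p)>c_2(p)$.

These two observations concern exact uniformity only. They do not settle
the questions raised in \cite{bpt} about the best exponents without
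feedback, or with feedback and a fixed length. Our construction also relies
on the symmetry of the channel and of the reference measure, and we make no
achievability claim for other channels or reference measures.

\end{document}
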